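# Easy and Hard Graphs for the Adjacent-Only Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

Assad and Xu proved that the quadratic minimum spanning tree problem is NP-hard even when only adjacent edges interact. This article identifies the graphs that cause this hardness. A width $\kappa(G)$ is defined for every connected graph $G$, and the adjacent-only problem is solved in time $(\kappa+2)^{O(\kappa^3)}$ times a polynomial. Conversely, a zero-error randomized transformation encodes, on any given graph $G$, every 3-SAT formula whose size is at most a fixed small power of $\kappa(G)$. If 3-SAT on formulas of size $k$ requires circuits of size $2^{k^{\Omega(1)}}$, the problem is therefore solvable in quasi-polynomial time on a class of graphs exactly when $\kappa$ is polylogarithmic on that class. The polynomial cases include all graphs in which each edge is adjacent to at most three others.

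## 1. INTRODUCTION

Let $G=(V,E)$ be a connected simple graph on $n$ vertices. Each edge $e$ has an integer direct cost $b_e$, and each ordered pair of distinct edges has an integer intercost $a_{ef}$. The quadratic minimum spanning tree problem asks for a spanning tree $T$ that minimizes

$$z(T)=\sum_{e\in T}\ \sum_{f\in T,\ f\ne e}a_{ef}+\sum_{e\in T}b_e. \tag{1}$$

In the *adjacent-only* problem (AQMST), $a_{ef}=0$ unless $e$ and $f$ share a vertex.

Assad and Xu [1] introduced both problems and transformed the Hamiltonian path problem to the AQMST. Their transformation leaves the graph unchanged. It thus proves hardness wherever Hamiltonian paths are hard to find, for example on planar graphs of maximum degree three [6]. Darmann et al. [5] proved hardness for spanning trees with very sparse conflicts between edges. The closest work to ours is that of Ćustić, Zhang, and Punnen [4], who asked where the boundary between easy and hard graphs lies. They showed that the AQMST is NP-hard on fan-stars, fans, and wheels, and gave a linear-time algorithm for generalized ladders.

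In this article, we replace hardness on particular families by a theorem about every graph. We define a width $\kappa(G)$ and show that costs on $G$ can express any 3-SAT formula of size up to a fixed power of $\kappa(G)$. We also give an exact algorithm whose running time is exponential only in a power of $\kappa(G)$. The width is not determined by maximum degree and treewidth. For instance, subdividing every edge of a cubic graph gives a graph with $\kappa=0$.

Several earlier ideas enter the proofs. Lower bounds for general graph classes follow the example of Marx [11]. Our width modifies the carving width of Seymour and Thomas [16], with torsos as in Wollan [19]. Lovász [10] applied matroid parity to spanning trees of 3-uniform hypergraphs, and Ueno, Kajitani, and Gotoh [18] applied it to graphs of maximum degree three. We rely on the weighted parity algorithm of Iwata and Kobayashi [7] and on the grid theorem of Chekuri and Chuzhoy [3]. Other sources are named where they are used.

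Section 2 defines the width and states the results. Section 3 describes a decomposition procedure, which leads to the exact algorithm of Section 4. Section 5 encodes 3-SAT on two kinds of subgraph, and Section 6 finds one of them in every graph of large width.

## 2. COMPLEXITY OF THE AQMST PROBLEM

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and put $d(X)=|\delta(X)|$. A vertex set is called connected if it induces a connected subgraph.

Suppose first that $G$ is 2-edge-connected and has more than one vertex. A *decomposition* of $G$ is a tree whose leaves are the vertices of $G$. Removing an internal node divides the leaves into *parts*. The *torso* at that node is the multigraph obtained from $G$ by shrinking each part to a vertex and discarding loops.

An edge of a torso is *heavy* if the degrees of its ends add up to at least six, and *light* otherwise. The *width* of the decomposition is the largest number of heavy edges in a torso, and $\kappa(G)$ is the least width of a decomposition. For a general connected graph, we delete the bridges and take the largest value of $\kappa$ over the remaining components, a single vertex counting as zero.

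Every vertex of a torso has degree at least two. Hence all edges at a vertex of degree four or more are heavy, and every part $X$ in a decomposition of width $h$ satisfies

$$d(X)\le\max\{3,h\}. \tag{2}$$

The *size* of a formula will mean its number of literal occurrences.

**THEOREM 1:**

(a) A deterministic algorithm solves the AQMST on any connected graph $G$ in time $(\kappa+2)^{O(\kappa^3)}L^{O(1)}$, where $\kappa=\kappa(G)$ and $L$ is the input length.

(b) There are a constant $\gamma$ and a randomized algorithm, running in expected polynomial time, with the following property. Given a 3-SAT formula of size $k\ge2$ and any connected graph $G$ with $\kappa(G)\ge k^\gamma$, it returns adjacent-only costs $a_{ef}\in\{0,1\}$ and $b_e\in\{0,\dots,4\}$ on $G$, and an integer $z_0$, such that $\min_T z(T)\le z_0$ if and only if the formula is satisfiable.

The output in (b) is always correct. The theorem applies to graph classes without any closure assumption.

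**COROLLARY 1:** Let $\mathcal C$ be a class of connected graphs.

(i) If a member of $\mathcal C$ with $\kappa\ge k$ can be generated in time polynomial in $k$, then the AQMST on $\mathcal C$ is NP-hard under zero-error randomized transformations.

(ii) Assume that, for some $\eta>0$ and all large $k$, circuits deciding 3-SAT on formulas of size $k$ have at least $2^{k^\eta}$ gates. Then the AQMST on $\mathcal C$ is solvable in time $2^{(\log L)^{O(1)}}$ if and only if $\kappa(G)\le(\log n)^{O(1)}$ on $\mathcal C$.

There is also a sharp local boundary, for which no randomization is needed.

**COROLLARY 2:** The AQMST is solvable in polynomial time when every edge is adjacent to at most three others. With four in place of three, its decision version is NP-complete, for every fixed $\ell$, on each of the following classes:

(i) planar graphs of maximum degree three in which the edges joining two vertices of degree three lie on one face and are at pairwise distance at least $\ell$;

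(ii) planar graphs of maximum degree four in which the vertices of degree above two are at pairwise distance at least $\ell$.

Theorem 1(a) is proved in Section 4. The other statements are proved at the end of Section 6.

## 3. A DECOMPOSITION PROCEDURE

In this section, $G$ is 2-edge-connected with maximum degree $\Delta$, and $q\ge12$ is an integer. We use the standard cut inequalities

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y), \tag{3}$$

$$d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X). \tag{4}$$

A *web of order $q$* is a family of at least $q$ disjoint nonempty connected sets, called *strands*, no two of which are separated by a cut of fewer than $q$ edges. Given a web, call a vertex set *small* if it is disjoint from some strand. This is an edge version of the tangles of Robertson and Seymour [15].

Say that $X$ *splits* a set if it contains some but not all of its vertices. At most $d(X)$ strands are split by $X$. If $d(X)<q$, the other strands all lie on one side of the cut. In that case exactly one of $X$ and $V\setminus X$ is small, and it meets at most $d(X)$ strands. Consequently, a union of small sets is small whenever their values of $d$ add up to less than $q$. Subsets of small sets are also small.

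Define

$$\rho(A)=\min\{d(X)\mid X\supseteq A,\ X\text{ small}\}.$$

A *site* is a vertex $v$ with $\rho(v)\ge4$, or an edge $uv$ with $\rho(u)=\rho(v)=3$ and $\rho(\{u,v\})\ge4$. We identify a site with its vertex set. The web is *rich* if no small set $Y$ with $d(Y)\le q/2$ contains all sites.

The value of $\rho$, the richness test, and the extremal sets chosen in this section are all computable in polynomial time. One tries each strand as the strand to be avoided and solves minimum cut problems.

**LEMMA 1:** If $G$ has a rich web of order $q$, then $\kappa(G)>q/12$.

**PROOF:** Suppose a decomposition has width $h\le q/12$. By (2), each edge of its tree gives a cut with exactly one small side. Direct the edge away from that side. Single vertices are small, so some internal node is a sink, and all its parts are small.

Let $Y$ be the union of those parts that have degree at least three in this torso and are incident with a heavy edge. At least a third of the edges at each such part are heavy. Their degrees therefore add up to at most $6h\le q/2$, so $Y$ is small and $d(Y)\le q/2$.

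A part containing a site has degree at least four. An edge site joining two parts forces both to have degree at least three, and is heavy. Thus $Y$ contains all sites, a contradiction. ∎

The next lemma refines an uncrossing argument of Marx and Wollan [13].

**LEMMA 2:** Given a web, $V$ has a partition $\mathcal P$ into small sets such that each member is a vertex site or has $d\le3$, and every edge joining two members with $d=3$ is a site.

**PROOF:** Suppose two small sets with $d=3$ share a vertex with $\rho=3$. By (3), their union is a small set with $d=3$. The relation $\rho(\{u,v\})=3$ is therefore an equivalence on the vertices with $\rho=3$, and each class $C$ lies in a small set with $d=3$. Let $X_C$ be an inclusion-minimal such set. The vertices of $X_C\setminus C$ have $\rho=2$, and every proper subset of $X_C$ containing $C$ has $d\ge4$. By (4), the sets $X_C$ are pairwise disjoint.

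Call a small set with $d=2$ a *2-set*. A 2-set $Z$ contains only vertices with $\rho=2$. If $Z$ met $X_C$ without lying inside it, we would have $d(X_C\setminus Z)\ge4$ and $d(Z\setminus X_C)\ge2$, contrary to (4). By (3), the union of two intersecting 2-sets is a 2-set. Thus the vertex sites, the sets $X_C$, and the maximal 2-sets outside all $X_C$ partition $V$.

Let $uv$ join $X_C$ to a different set $X_{C'}$, with $u\in X_C$. If $\rho(u)=2$, then $u$ lies in a 2-set $Z\subseteq X_C$. The edge $uv$ leaves both sets, so $d(X_C\setminus Z)\le(3-1)+(2-1)=3$, contrary to minimality. Hence $u\in C$, and likewise $v\in C'$. So $uv$ is a site. ∎

### The Splitting Procedure

Put $w=4\Delta q^2$. Starting from $R=V$, the procedure divides a *region* $R$ into smaller regions and then treats each of them in the same way.

**Step 0:** If $|R|=1$, make $R$ a leaf.

**Step 1:** Otherwise, if $d(R)\le w$, divide $R$ into one vertex and the rest.

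**Step 2:** Otherwise, let $\omega(v)$ count the edges of $\delta(R)$ at $v$ for $v\in R$, and put $\omega=0$ outside $R$. Partition $V$ into connected sets of $\omega$-weight between $q$ and $2\Delta q$. If a cut $\delta(X)$ with $d(X)<q$ separates two of them, divide $R$ into $R\cap X$ and $R\setminus X$.

**Step 3:** Otherwise, these sets form a web of order $q$. If it is rich, return it and stop. If not, take a small set $Y$ with $d(Y)\le q/2$ that contains all sites. Divide $R$ into the nonempty sets among $Y\cap R$ and $(P\setminus Y)\cap R$, for $P\in\mathcal P$.

**LEMMA 3:** In time polynomial in $n$ and $q$, the procedure returns either a rich web of order $q$ or a decomposition of width $O(\Delta q^2)$.

**PROOF:** The partition in Step 2 comes from the familiar grouping technique (see [3, 14]). From a rooted spanning tree, repeatedly remove a lowest subtree of weight at least $q$. Its weight is at most $\Delta+\Delta(q-1)=\Delta q$. Add any remainder of weight below $q$ to an adjacent set. Since $\omega(V)>w$, there are at least $q$ sets.

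We check that all regions satisfy $d(R)\le w+\Delta$ and that all divisions are proper. This is clear in Step 1. In the other steps we use

$$d(X\cap R)\le d(X)+\omega(X). \tag{5}$$

In Step 2, both sides of the cut have weight at least $q$. So both new regions are nonempty and, by (5), have $d<d(R)$. In Step 3, each new region is $X\cap R$ for a small set $X$ with $d(X)\le q/2+3<q$. This set meets fewer than $q$ strands, so $\omega(X)<w/2$. Hence $X\cap R\ne R$ and $d(X\cap R)\le w$. There are thus fewer than $n$ divisions, and they define a decomposition.

The torsos arising in Steps 1 and 2 have at most three vertices and $O(w)$ edges. In Step 3, put $F=\delta(R)\cup\delta(Y)$. Each member of $\mathcal P$ is connected, since a disconnected set has $d\ge4$. Hence at most $|F|$ members are split by $R$ or $Y$, and at most $3|F|$ edges leave these members. Any further torso edge outside $F$ joins two members of $\mathcal P$ contained in $R\setminus Y$. It is not a site, so it is light by Lemma 2. The torso has at most $4|F|=O(w)$ heavy edges. ∎

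## 4. AN EXACT ALGORITHM

A torso may be large, so the algorithm enumerates choices only at its heavy edges. The rest is handled by the following result of Iwata and Kobayashi [7]. Given pairs of vectors over $GF(2)$, called *lines*, with integer weights, one can find in polynomial time a maximum-weight set of lines whose vectors are linearly independent.

A *type* at a vertex of a torso is a partition of a nonempty subset of its incident edges into *blocks*. The edges in this subset are *used*. A choice of one type at each vertex is *admissible* if every edge is used at both ends or at neither, and the used edges form a tree on the set of all blocks. Here a used edge joins the two blocks that contain it.

**LEMMA 4:** Let a torso have at most $h$ heavy edges, and let each type at each vertex have an integer cost. A cheapest admissible choice can be found in time $(h+2)^{O(h)}$ times a polynomial in the input length.

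**PROOF:** Enumerate the set of used heavy edges, together with consistent types at the vertices of degree at least four. The degrees of these vertices add up to at most $2h$, so there are $(h+2)^{O(h)}$ cases. Fix one and delete the unused heavy edges. Let $E'$ be the set of surviving edges, and discard the case if some vertex has none. Degrees below refer to the original torso.

A vertex of degree two, with edges $e$ and $f$, has four types. Their costs can be written as a constant, plus a term if $e$ is unused, a term if $f$ is unused, and a term if there are two blocks. For each light edge, choose an end as its *owner* so that the other end has degree two. A vertex of degree three then owns all its light edges. Charge the terms for an unused light edge to its owner. The terms for heavy edges are already constant.

A *decision* at a vertex of degree at most three drops some of the edges it owns and partitions its other surviving edges into one or more blocks. Its cost is determined by the charges above. Given all decisions, form a graph $\Lambda$ with edge set $E'$. Its nodes are the blocks at all vertices, together with a new leaf at the owner's end of each dropped edge.

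An admissible choice gives decisions of the same cost for which $\Lambda$ is a tree. Each unused light edge is dropped by its owner and added to the only block at its other end. Conversely, suppose $\Lambda$ is a tree. Removing the new leaves gives a tree on at least two blocks, so every block retains an edge. This is an admissible choice of the same cost.

Now regard each new leaf as a singleton block. Every vertex $P$ of degree at most three must choose a partition of all its surviving edges. The cost of a partition is that of the cheapest decision producing it. For a block $\{e_1,\dots,e_t\}$, take the vectors $e_1+e_2,\dots,e_{t-1}+e_t$ in $GF(2)^{E'}$. These represent a path through the elements of the block. So $\Lambda$ is a tree exactly when all blocks together give $|E'|-1$ vectors and these are independent.

Pass to the quotient by the vectors of the fixed types, discarding the case if they are dependent. Add a new coordinate $y_P$ for each vertex $P$ of degree at most three. Represent its partitions as follows:

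- the partition into singletons has no line;
- a partition with a block $\{e,f\}$ has the line $\{e+f,\ y_P\}$;
- the partition with the block $\{e,f,g\}$ has the line $\{e+f,\ f+g\}$.

Any two lines of $P$ are dependent, so an independent set of lines selects one partition at each vertex. Give a line a large reward for each of its vectors other than $y_P$, and subtract the cost of its partition relative to the partition into singletons. A maximum-weight independent set then makes $\Lambda$ a tree if this is possible, and does so at least cost. ∎

**PROOF OF THEOREM 1(a):** Charge each intercost to the vertex shared by its two edges, and each direct cost to one end of its edge. Then

$$z(T)=\sum_{v\in V}\varphi_v\bigl(T\cap\delta(v)\bigr) \tag{6}$$

for suitable functions $\varphi_v$. Bridges belong to every spanning tree, so the components left by deleting them can be treated separately. Assume that $G$ is 2-edge-connected.

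Run the splitting procedure for $q=12,13,\dots$ until it returns a decomposition. By Lemma 1, this happens with $q\le12\max\{1,\kappa\}$. Since (2) gives $\Delta\le\max\{3,\kappa\}$, the width is $h=O(\kappa^3+1)$.

A *piece* on a nonempty set $X\ne V$ consists of a forest with vertex set $X$ and some edges of $\delta(X)$, at least one at each component of the forest. Its type groups these boundary edges by component. Its cost is the sum of the terms of (6) over $X$. Pieces on the parts of a torso fit together into a spanning tree exactly when their types are admissible.

We keep representative partial solutions, in the sense of [2]. For each region $R\ne V$ and each type $\tau$ of $V\setminus R$, store a cheapest piece on $R$ whose type forms an admissible pair with $\tau$, if there is one. For single vertices, this is done by enumeration.

For a larger region, we seek pieces on its children whose types are admissible together with $\tau$. The other children and $\tau$ determine a type for the complement of any one child. Replacing that child's piece by the piece stored for this type preserves admissibility and does not increase the cost. Repeating the replacement shows that stored pieces suffice.

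Apply Lemma 4 to the torso. A type of a child costs as much as its cheapest stored piece of that type, and $\tau$ costs zero. All other types receive a prohibitive cost. At the root, the same calculation without $\tau$ gives an optimal tree. By (2), the total time is $(h+2)^{O(h)}L^{O(1)}$. ∎

## 5. TRANSFORMATIONS FROM 3-SAT

In this section, $G$ is any connected graph. To put two adjacent edges *in conflict* is to set $a_{ef}=a_{fe}=1$. All other intercosts are zero. To *encode* a formula is to produce, in deterministic polynomial time, costs and a threshold $z_0$ as in Theorem 1(b). The first encoding is a variant of the fan-star construction in [4].

**LEMMA 5:** If some vertex $v$ is incident with at least $2k$ edges that are not bridges, every 3-SAT formula of size $k$ can be encoded on $G$.

**PROOF:** A component of $G-v$ that receives one of these edges receives at least two. Hence there is a set $S$ of $k$ edges at $v$ such that $G-S$ is connected. Every subset of $S$ then equals $T\cap S$ for some spanning tree $T$.

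Identify $S$ with the literal occurrences. Put two of them in conflict if they are complementary or lie in the same clause. Set $b_e=0$ on $S$ and $b_e=1$ elsewhere. The optimum is $n-1$ minus the largest size of a conflict-free subset of $S$. We may therefore take $z_0$ to be $n-1$ minus the number of clauses. ∎

The second encoding does not need large degrees. A *rack of order $k$* has disjoint cycles $C(j,i)$, called *rings*, for $0\le j\le3k$ and $1\le i\le4k$. Each ring has four distinct vertices named left, top, right, and bottom. A horizontal path joins the right of $C(j,i)$ to the left of $C(j,i+1)$. A vertical path of length at least two joins the bottom of $C(j-1,i)$ to the top of $C(j,i)$. These paths are otherwise disjoint from the rings and from each other. The rings with first index $j$ and the horizontal paths between them form *tier $j$*.

A *spider* has four edge-disjoint paths, its *legs*. Either all four start at one vertex, or two start at each end of an additional edge. They end at four distinct *feet*. Within the spider, each foot has degree one and its neighbor has degree two.

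A *witness of order $k$* consists of a rack of order $k$ and $k$ vertex-disjoint spiders. The spiders meet the rack exactly in their feet, which are the $4k$ top vertices of tier 0.

**LEMMA 6:** Given a witness of order $k$ in $G$, every 3-SAT formula of size $k$ can be encoded on $G$.

**PROOF:** *Simplifying the spiders.* A *fork* from $u$ consists of a chain of cycles and two paths, its *prongs*. The chain has distinct vertices $u=u_0,\dots,u_t$, where $t\ge0$, and its $i$th cycle contains $u_{i-1}$ and $u_i$. Consecutive cycles share only their common vertex $u_i$, and other pairs are disjoint. The prongs run from $u_t$ to two feet and are otherwise disjoint from the chain and from each other.

The union of two edge-disjoint paths from $u$ to two feet contains a fork. Indeed, choose the paths with least total length. Directed away from $u$, they contain no directed cycle, so they visit their common vertices in the same order.

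Suppose a spider has an additional edge $uv$, and the legs from $u$ are disjoint from those from $v$. Take disjoint forks $F_1$ from $u$ and $F_2$ from $v$, and put $e=uv$.

In every other case, some vertex has four edge-disjoint paths to the feet. (If a leg from $u$ meets a leg from $v$, take a common vertex.) Choose these paths with least total length, so that their directed union is acyclic. Let $u'$ be the last vertex, in a topological order, that lies on two of them. The final segments of two such paths form a fork $F_1$ from $u'$ with no cycles. Their reversed initial segments, followed by the other two paths, contain a fork $F_2$ from $u'$ that meets $F_1$ only at $u'$. Let $e$ be the first edge of a prong of $F_1$.

In each fork, call one prong the *anchor* and the other the *signal*. If $e$ lies on a prong, that prong is the anchor. Let $e'$ be the last edge of the anchor of $F_2$. Every prong has length at least two, because it starts at a vertex of degree at least three in the spider.

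*The formula.* Replace each literal occurrence by its own variable, and tie the copies of a variable together by a cycle of implications, as in [17]. After complementing some variables, we have $k$ variables, each occurring twice positively and once negatively, in $s\le3k$ clauses.

Give each variable a spider. Assign its positive occurrences to the feet of the two signals, and its negative occurrence to the foot on $e'$. If an occurrence is assigned to $C(0,i)$ and belongs to clause $j$, its *tap* is the first edge of the vertical path from $C(j-1,i)$ to $C(j,i)$.

*Direct costs.* Let $J$ consist of the forks, the edges $e$, tiers $0,\dots,s$, and the vertical paths between these tiers. We mark disjoint sets of edges of $J$, called *switches*.

- **Cost 1.** Each ring has a switch made of a first edge at its top and a different second edge at its bottom. The $i$th cycle of a chain similarly has a first edge at $u_{i-1}$ and a second edge at $u_i$.
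- **Cost 2.** The pair $\{e,e'\}$ of each variable is a switch. So is the set of taps of each clause.
- **Cost 3.** Each signal, and each vertical path without a tap, has a switch made of its two end edges. The second edge is the one at the foot or lower end.

All other edges of $J$ cost zero. So do the edges of a forest that attaches each vertex outside $J$ to $J$ by a unique path. The remaining edges of $G$ cost four.

The minimum spanning trees for these costs are exactly the sets consisting of all zero-cost edges and one edge from each switch. To see this, follow Kruskal's algorithm [9]. The only cycles on edges of cost at most one are the rings and the chain cycles. These are edge-disjoint, and each loses exactly one of its two switch edges. At that point there is one component for each tier, one between $e$ and $e'$ for each variable, and one for the interior of each path with a switch of cost three.

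Both $e$ and $e'$ join the component of their variable to that of tier 0. The taps of clause $j$ join the components of tiers $j-1$ and $j$. So exactly one edge is taken from each switch of cost two. Each path interior is then attached by exactly one of its end edges. All these choices are independent. Let $z_0$ be the common direct cost of the resulting trees.

*Intercosts.* Consider an occurrence in clause $j$. If it is positive, its *relay* starts with $e$. It continues with the switches of the chain and signal of its fork, then with the switches of the rings and vertical paths below its foot, down to the ring in tier $j-1$. It ends with the tap. The relay of a negative occurrence starts with $e'$ and continues in the same way from its ring in tier 0. Apart from the starting edges, different relays are disjoint.

In each relay, put the following pairs in conflict:

- the starting edge and the first edge of the first switch;
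- the second edge of each switch and the first edge of the next;
- the second edge of the last switch and the tap.

Each pair consists of adjacent edges. Clearly $z(T)\le z_0$ exactly when $T$ is a minimum spanning tree for the direct costs and contains no conflict.

Given such a tree, call a variable true if its edge $e'$ is in $T$. Each clause has a tap in $T$. Going back along that relay, every switch must use its first edge, so the starting edge is not in $T$. The occurrence is therefore true, and the formula is satisfied.

Conversely, take a satisfying assignment. Use $e'$ for true variables and $e$ for false ones. In each clause select a true occurrence, and use its tap and the first edges of the switches in its relay. In all other switches of cost one or three, use the second edge. This tree contains no conflict. ∎

## 6. FINDING A WITNESS

We return to the setting of Section 3 and show that a rich web leads to a witness. The rack will come from a grid minor and the spiders from sites.

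A grid minor is represented by disjoint connected *branch sets*, one for each grid vertex. Its *rows* and *columns* are the corresponding unions of branch sets. Chekuri and Chuzhoy [3, Theorem 1.1] showed that a graph whose treewidth exceeds a fixed polynomial in $g$ has a $g\times g$ grid minor, and that a randomized polynomial-time algorithm finds one with high probability. The output can be checked, so repetition finds one in expected polynomial time.

We first need a grid that agrees with the web. This is an edge version of a known step; see Kawarabayashi, Thomas, and Wollan [8].

**LEMMA 7:** There is a polynomial $q_0$ with the following property. Given $r>\Delta$ and a web of order $q\ge q_0(r)$, one can find in expected polynomial time a $3r\times3r$ grid minor such that no small set $X$ with $d(X)<r$ contains a row.

**PROOF:** Take $q_0(r)>r^2+r$. We maintain a partition of $V$ into connected small *clusters*, each with $d<r$, that has the following property.

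(∗) Every set $X$ with $d(X)<r$ can be changed, only on the clusters it splits, into a union $X'$ of clusters with $d(X')\le d(X)$.

Initially the clusters are single vertices.

Let $t$ be the treewidth of the graph obtained by contracting the clusters. Mark one vertex in each strand. By the balanced separator property of treewidth, some set of at most $t+1$ clusters leaves, when deleted, no component with more than half of the marks. If $(t+1)r\le q/2$, these clusters meet fewer than $q/2$ strands. The other strands lie in a single component, because every component has $d<q$. This is a contradiction, so $t+1>q/(2r)$. For suitable $q_0$, we can therefore find a $3r\times3r$ grid minor whose branch sets are unions of clusters.

The rows form a web of order $3r$. Thus a set with $d<r$ either contains all but fewer than $r$ rows or is disjoint from all but fewer than $r$ rows. The word small continues to refer to the given web.

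By minimum cut computations, find a small set $X$ that contains a row and has least $d(X)$. If there is none with $d(X)<r$, we are done. Otherwise apply (∗). Fewer than $r$ clusters are split by $X$, and each meets at most one row, so $X'$ still contains a row. It is small, since it lies in the union of $X$ and these clusters. Hence the least value is attained by a union of clusters. Find such a union, let $B$ be a component of it that contains a row, and merge $B$ into one cluster.

It remains to check (∗). Take any $X$ with $d(X)<r$, and the set $X'$ supplied by the old partition. If $X'$ does not split $B$, it still serves. Otherwise $X$ also splits $B$. One of $B\cap X'$ and $B\setminus X'$ contains a row, and so has $d\ge d(B)$. By (3) or (4), one of $X'\cup B$ and $X'\setminus B$ has $d\le d(X')$, as required.

Each merge reduces the number of clusters, so there are fewer than $n$ merges. ∎

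Marx and Wollan [13] proved a packing theorem for edge-disjoint spiders. We need vertex-disjoint ones, and so we use a cut function that counts both edges and vertices. For $U\subseteq V$, let $c_U(X)$ be the number of edges of $\delta(X)$ whose end in $X$ belongs to $U$, plus the number of vertices of $X\setminus U$ that have a neighbor outside $X$. Then

$$c_U(X)\le d(X)\le\Delta\,c_U(X). \tag{7}$$

The function $c_U$ is nondecreasing in $U$ and additive over the components of $X$. It is submodular, being a sum of terms $\mathbf 1[x\in X]-\mathbf 1[S\subseteq X]$ for fixed $x$ and $S$.

For a family of disjoint sites, let $\sigma(X)$ count four for each site contained in $X$ and three for each edge site with exactly one end in $X$.

**LEMMA 8:** Put $D=2\Delta^8$. Given a rich web of order $q\ge4\Delta^8ND$, one can find in polynomial time $N$ disjoint sites and small sets $K_1,\dots,K_N$ containing them, with $d(K_i)\le D$, such that $U=K_1\cup\dots\cup K_N$ satisfies

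$$c_U(X)\ge\sigma(X)\qquad\text{for every small set }X. \tag{8}$$

**PROOF:** We add sites one at a time, starting with $U=\emptyset$ and preserving (8). Write $Y^+$ for $Y$ together with its neighbors. Then $d(Y^+)\le\Delta d(Y)$. If $Y$ is small and $d(Y)\le q/4$, then $Y^+$ meets at most $q/2$ strands and is small.

Let $A$ be small with $\Delta^7d(A)\le q/4$. Let $Y_0$ be a largest minimizer of $c_U$ among the small supersets of $A$. For $j=1,2,3$, define $Y_j$ in the same way from $Y_{j-1}^+$, and put $A^*=Y_3$. Each set is found by submodular minimization, trying each strand to be avoided. By (7), $d(Y_j)\le\Delta^{2j+1}d(A)$.

Suppose $X$ is connected and small, has $d(X)\le q/2$, meets $A$, and is not contained in $A^*$. We claim that

$$c_U(X)\ge c_U(X\cap Y_0)+4. \tag{9}$$

Put $Y_4=V$. Since $X$ is connected, it has a vertex in $Y_j\setminus Y_{j-1}$ for each $j=1,\dots,4$. Thus $(X\cap Y_j)\cup Y_{j-1}$ is a small proper superset of $Y_{j-1}$, and has a larger value of $c_U$. Submodularity gives $c_U(X\cap Y_j)\ge c_U(X\cap Y_{j-1})+1$. Adding these inequalities proves (9).

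The current set $U$ is small and has $d(U)\le ND$. So $(U^*)^+$ is small and has $d\le q/4$. Since the web is rich, some site $H$ is not contained in $(U^*)^+$, and is therefore disjoint from $U^*$. Add $H$ to the family with the set $K=H^*$. As $d(H)\le2\Delta$, we have $d(K)\le D$. Let $U'=U\cup K$, and let $\sigma'$ be the new count.

By additivity, it suffices to check (8) for connected $X$. If $X$ misses $H$, the old inequality applies. If $d(X)>q/2$, then (7) gives $c_{U'}(X)\ge4N$. In the remaining cases $X$ meets $H$ and $d(X)\le q/2$.

- If $X$ meets $U$, apply (9) with $A=U$. Since $Y_0$ contains the old sites, $c_U(X)\ge\sigma(X\cap Y_0)+4=\sigma(X)+4\ge\sigma'(X)$.
- If $X$ misses $U$ and $X\not\subseteq K$, apply (9) with $A=H$. It gives $c_U(X)\ge4\ge\sigma'(X)$.
- If $X$ misses $U$ and $X\subseteq K$, then $c_{U'}(X)=d(X)\ge\rho(X\cap H)\ge\sigma'(X)$.

Since $c_{U'}\ge c_U$, the inequality holds in every case. ∎

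The last step attaches the sites to one side of a subgrid, in the spirit of the rooted grid theorem of Marx, Seymour, and Wollan [12].

**LEMMA 9:** There is a polynomial $q_1$ such that, given a rich web of order $q_1(k)$ in a 2-edge-connected graph with $\Delta<2k$, one can find a witness of order $k$ in expected polynomial time.

**PROOF:** Put $N=kD^2$, $p=4N$, and $r=100p^3$. Choose $q_1$ large enough for Lemmas 7 and 8, and apply both. Let $G^\circ$ be $G$ with the edges of the chosen edge sites deleted.

Given disjoint vertex sets called *targets*, a *routing* consists of $p$ paths in $G^\circ$ that end in distinct targets. Four paths start at each chosen vertex site, and two at each end of each chosen edge site. No edge, and no vertex outside $U$, may lie on two paths. Finding a routing is a maximum flow problem.

If there is no routing, the max-flow min-cut theorem gives a set $I$ of site vertices and a set $C$ of edges, vertices outside $U$, and targets, with two properties. First, $|C|$ is less than the number of paths required from $I$. Second, every path of $G^\circ$ from $I$ to a target outside $C$ contains an edge or vertex of $C$.

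*Routing to rows.* The set $U$ is small and $d(U)\le ND\le p^2<r$. It contains no row, so it meets at most $p^2$ rows. Declare these rows and the first $2p$ rows *closed*, and the others *open*.

We perform $2p$ rounds. In each, we find a routing whose targets are the open rows, and then close the $p$ rows in which it ends. Before closing them, we shorten any path that meets an open row not serving as an end. So the routing avoids all rows that remain open. At most $4p^2$ rows are ever closed.

Suppose a round fails, and take $I$ and $C$ as above. Let $X$ consist of the vertices of $C$ and all vertices reachable from $I$ in $G^\circ$ without using an edge or vertex of $C$. Let $s$ be the number of chosen edge sites with exactly one end in $X$. Then

$$c_U(X)\le|C|+s<\sigma(X),$$

because $\sigma(X)-s$ is the number of paths required from $X$. Also $d(X)\le\Delta(p+N)<r$, and $X$ meets at most $|C|$ open rows. Hence $V\setminus X$ contains a row and is not small, by Lemma 7. So $X$ is small, contrary to (8).

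*Routing to a subgrid.* After the last round, some $8p$ consecutive rows are open. Let $Q$ be the subgrid on these rows and the first $8p$ columns. It is disjoint from $U$ and from all the routings. Take as new targets the branch sets of its top row in columns $2,6,\dots,8p-2$. Shrink each target to a vertex and delete the rest of $Q$.

Suppose there is no routing to these $2p$ targets, and again take $I$ and $C$. Call a row or column *spoiled* if it contains a member of $C$ or the edge of a chosen edge site. Fewer than $2p$ rows and fewer than $2p$ columns are spoiled. Hence in some round no end row is spoiled, and in that round some path from $I$ avoids $C$.

Continue this path along its end row to an unspoiled column outside $Q$. Follow that column to an unspoiled row among the first $2p$, then that row to the unspoiled column of a target, and descend to the target. This walk avoids $C$, a contradiction. So a routing exists. Stop each of its paths on first entering $Q$, and undo the shrinking.

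*Selecting disjoint spiders.* Two paths can share a vertex only inside some $K_i$. A path that meets $K_i$ must leave it, so at most $D$ paths meet $K_i$. Consequently, at most $ND(D-1)/2$ pairs of sites have intersecting paths. By Turán's bound, which the greedy algorithm attains, we can choose $N/D^2=k$ sites whose path systems are pairwise vertex-disjoint.

Let $x_1<\dots<x_{4k}$ be the columns in which their paths end. In the coordinates of $Q$, take $C(j,i)$ to be the 8-cycle surrounding the grid point $(4j+3,x_i)$. Join neighboring rings by straight grid paths, and add the edges from $(1,x_i)$ to $(2,x_i)$. This subgraph of the grid fits in $Q$ and has maximum degree three, so the branch sets contain a subdivision of it. This gives the rack. Extend each path through its target to the top of its ring. The last two vertices of each extended path lie in $Q$ and on no other leg, so we obtain the $k$ spiders. ∎

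**PROOF OF THEOREM 1(b):** If Lemma 5 applies, use it. Otherwise every component left by deleting the bridges has $\Delta<2k$. Run the splitting procedure on each with $q=q_1(k)$. Any decomposition it returns has width $O(k\,q_1(k)^2)$. Choose $\gamma$ so that this bound is below $k^\gamma$ for all $k\ge2$. Since $\kappa(G)\ge k^\gamma$, the procedure returns a rich web in some component. Lemma 9 finds a witness there, and Lemma 6 encodes the formula on $G$. ∎

**PROOF OF COROLLARY 1:** Part (i) follows from Theorem 1(b), and sufficiency in (ii) from Theorem 1(a). For necessity, take $G\in\mathcal C$ with $k=\lfloor\kappa(G)^{1/\gamma}\rfloor$ large. The preceding proof gives a vertex or a witness that serves for all formulas of size $k$. Build it into a circuit that performs the encoding and then runs the assumed algorithm. This circuit has size $2^{(\log n)^{O(1)}}$, so $k^\eta\le(\log n)^{O(1)}$. ∎

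**PROOF OF COROLLARY 2:** If every edge is adjacent to at most three others, the degrees of its ends add up to at most five. This remains true after the bridges are deleted. The decomposition of each nontrivial component with a single internal node then has width zero, and Theorem 1(a) applies.

For hardness, apply Lemma 6 to a graph that is itself a witness. Draw a rack in the plane, and place each spider above four consecutive rings, with internally disjoint legs. Use spiders with an additional edge for (i), and spiders with a single center for (ii). The additional edges lie on the outer face. Subdividing every other edge $\ell+1$ times gives the stated properties. ∎

## 7. CONCLUSION AND FUTURE DIRECTIONS

This article showed that a single width governs the difficulty of the AQMST on every graph, up to a polynomial in the exponent. Large width allows 3-SAT to be encoded with small integer costs. Small width allows the problem to be solved by dynamic programming and matroid parity.

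The two exponents are far apart, and we have made no attempt to reduce $\gamma$. For this reason, Corollary 1(ii) characterizes quasi-polynomial rather than polynomial solvability. Narrowing the gap is one direction for further work. Another is to remove the randomization, which is used only to find grid minors. Finally, the costs in Theorem 1(b) depend on the formula. The theorem does not classify graphs for the fixed unit intercosts used in [1].
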